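# Deterrence or Shelter? Free Entry and the Camouflage Effect in Insider Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many insiders trade behind $N$ liquidity traders in the Kyle-type model with legal risk of Ma, Xia, and Zhang, when the information can be bought at a fixed cost and the number of buyers is public. For a binary asset and pure strategies, an unregulated market has about $\log N$ insiders. Under convex power-type laws whose detection weakens as the crowd grows, we find the stealth index $\gamma$ under free entry. If $\gamma<1/2$, the number of insiders and the crowd's loss are both asymptotic to explicit multiples of $N^{1/2-\gamma}\sqrt{\log N}$, so a law that forces smaller trades increases both. For large finite $N$, every convex law either keeps all insiders out or admits at least as many as no law, except within a relative distance $O(\log^2N/N)$ of the deterrence threshold. For bounded values with a bounded density and civil penalties above disgorgement, we obtain a different index. If it is below $1/3$, the number of insiders has order $N^{(1-\gamma)/2}$, against at most order $N^{1/3}$ without the law.

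## 1 Introduction

This paper determines how many insiders trade behind a large crowd when insider trading is punished and their number is left to the market. We work in the extension of Kyle (1985) due to Ma, Xia, and Zhang (2025), henceforth MXZ, and keep its prosecution mechanism and penalties. We add one ingredient: anyone may become an insider by paying a fixed cost.

In MXZ a single insider trades among $N$ liquidity traders, and an order $z$ carries the prosecution hazard $\lambda(N^{-\beta}z)$. His order has size $N^{\gamma_1}$, where $\gamma_1$ is called the stealth index. Below the cap $1/2$, it equals $\beta$ under civil penalties and $\beta\theta/(\theta+\alpha-1)$ when criminal penalties are added. Here $\theta$ is the exponent of the hazard at zero and $\alpha$ is the growth exponent of the criminal penalty. The price converges to the prior mean, and the crowd's loss falls from order $\sqrt N$ to order $N^{\gamma_1}$. Qiao and Xia (2026) recover this index in continuous time. Penalties on a single insider also benefit liquidity traders in Carré, Collin-Dufresne, and Gabriel (2022) and Çetin (2025), at the cost of less informative prices.

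MXZ attribute the scarcity of insiders partly to the law itself. However, an insider who does not move the price leaves the same profit for the next one. This suggests a question: *How many insiders will a crowd of size $N$ conceal, and does enforcement make them fewer?*

We find that enforcement can multiply their number by a power of $N$. Without the law, a few insiders trade so heavily that the price reveals their information and entry stops. The law restrains each of them, which protects the profit of all.

The underlying effect of trading costs on competition is known. Subrahmanyam (1998) showed that a transaction tax softens competition among informed traders and can then reduce liquidity. Armilio, Campi, and Çetin (2026) find that small quadratic costs can raise insiders' payoffs in a Gaussian mean-field model. Acharya and Johnson (2010) study how regulation should respond to the number of insiders.

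Costly entry into informed trading goes back to Grossman and Stiglitz (1980) and, in Kyle markets, appears in Admati and Pfleiderer (1988). Mankiw and Whinston (1986) analyze excessive entry under imperfect competition. Sonntag (2027) treats entry with research and capacity costs, mainly in Gaussian markets. He also bounds informed revenue in terms of the pricing error and proves that rents fall with the number of insiders in the binary one-period game. We therefore regard our unregulated results as benchmarks. To our knowledge, entry has not been studied under the legal risk of MXZ.

The contributions are the following.

- For a binary asset and pure strategies, we derive the free-entry stealth index $\gamma=\beta\theta/(\theta+\alpha)$. When $0<\gamma<1/2$, we give exact asymptotics for the orders, the pricing error, the number of insiders, and the crowd's loss (Section 3).
- In the same market, with an entry cost that is small relative to the noise, we show that deterrence is all or nothing outside a narrow window, uniformly over convex laws (Section 4).
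- For bounded values with a bounded density and civil penalties above disgorgement, we derive the index $2\beta\theta/(2\theta+1)$ and the order of entry, provided this index lies in $(0,1/3)$. This covers mixed and correlated strategies (Section 6).

No result requires uniqueness of equilibrium. The proofs are in Appendices A–D.

## 2 A Kyle model with legal risk and entry

Until Section 6, the asset value $V$ equals $1$ with probability $p_1=p\in(0,1)$ and $0$ with probability $p_0=1-p$. The $N$ **liquidity traders** submit the net order $s\xi$, where $s=\sigma\sqrt N$ and $\xi$ is standard normal and independent of $V$. There are $M$ risk-neutral **insiders**, who observe $V$ and submit orders $Z_1,\dots,Z_M$ with sum $X$. A competitive **market maker** observes $Y=X+s\xi$ and sets the price $P(Y)$. The number $M$ is public.

### 2.1 Prosecution and penalties

An insider who trades $z$ is prosecuted with probability $\pi_N(z)=1-e^{-\lambda_N(z)}$, where $\lambda_N(z)=\lambda(N^{-\beta}z)$ and $\beta\ge0$. He then pays a criminal penalty $C_0(z)$ and $\chi\ge1$ times any profit. Put $\chi_0=\chi-1$. At the realized margin $\varepsilon=V-P(Y)$, his expected payoff is
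$$
\psi(z,\varepsilon)=z\varepsilon-\pi_N(z)\big(C_0(z)+\chi(z\varepsilon)^+\big). \tag{2.1}
$$

**Assumption 2.1.** *The functions $\lambda$ and $C_0$ are continuous and vanish at $0$. On each open half-line they are continuously differentiable, convex, and nondecreasing in $|z|$, with $\lambda$ strictly increasing in $|z|$.*

**Assumption 2.2.** *We have $\beta>0$ and $\lambda(z)\sim K_\theta|z|^\theta$ as $z\to0$, where $\theta\ge1$ and $K_\theta>0$. Either $C_0\equiv0$, in which case we set $\alpha=0$, or $C_0(z)\sim K_\alpha|z|^\alpha$ as $|z|\to\infty$, where $\alpha\ge1$ and $K_\alpha>0$.*

These are the convexity and leading-order growth conditions of MXZ. The **unregulated market** is the case $\lambda\equiv0$.

### 2.2 Equilibrium definition

**Definition 2.1.** *An $M$-equilibrium consists of functions $Z_1,\dots,Z_M$ of $V$ and a price function $P$ such that:*

*(i) For all $i$ and $v$, the order $Z_i(v)$ maximizes $\mathbb E\,\psi\big(z,v-P(z+\sum_{j\ne i}Z_j(v)+s\xi)\big)$ over $z\in\mathbb R$.*

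*(ii) $P(y)=\mathbb E[V\mid Y=y]$, as given by Bayes' formula.*

We track the payoff per insider, the pricing error, and the crowd's expected loss:
$$
U=\frac1M\sum_i\mathbb E\,\psi(Z_i,\varepsilon),\qquad D=\mathbb E[\varepsilon^2],\qquad L=-\mathbb E[\varepsilon s\xi]=\mathbb E[\varepsilon X].
$$
The last equality holds because $\mathbb E[\varepsilon Y]=0$. Penalties are nonnegative, so the Cauchy–Schwarz inequality gives
$$
MU\le L\le s\sqrt D. \tag{2.2}
$$

Becoming an insider costs $c>0$, paid before $V$ is learned.

**Definition 2.2.** *A free-entry outcome consists of an integer $M\ge0$, an $M$-equilibrium with payoff $U\ge c$, and an $(M+1)$-equilibrium with payoff $U'<c$. For $M=0$ only the second equilibrium is required.*

**Proposition 2.1.** *Under Assumption 2.1, and also in the unregulated market, $M$-equilibria exist for all $N,M\ge1$. Each is symmetric and satisfies $MU\le L\le eMU$. Free-entry outcomes exist for every $c>0$.*

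In particular, even if every penalty were handed to the liquidity traders, at least a fraction $1/e$ of their loss would remain.

## 3 Limiting entry problem and convergence

Entry holds each insider's payoff near $c$. Orders of size $N^\gamma$ should therefore come with expected margins of size $N^{-\gamma}$ and expected penalties of constant size. This leads to the index
$$
\gamma=\frac{\beta\theta}{\theta+\alpha}. \tag{3.1}
$$
For a scaled pricing error $d>0$ and a scaled order size $x\ge0$, define
$$
j_v(d;x)=\begin{cases} d\,x\big(\chi e^{-\lambda((2v-1)x)}-\chi_0\big),&\alpha=0,\\[2pt] d\,x-p_vK_\theta K_\alpha x^{\theta+\alpha},&\alpha\ge1.\end{cases}
$$
This function has a unique maximizer $a_v(d)>0$. For $\alpha=0$, the maximizer does not depend on $d$ and is the size of the limiting stealth order of MXZ. For $\alpha\ge1$, it is a multiple of $d^{1/(\theta+\alpha-1)}$.

The value $u(d)=\sum_vj_v(d;a_v(d))$ is a positive multiple of a positive power of $d$. Let $d_*$ be the solution of $u(d_*)=c$, and put $a_*=a_0(d_*)+a_1(d_*)$.

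**Theorem 3.1.** *Fix $c>0$ and choose any free-entry outcome for each $N$. The following assertions hold as $N\to\infty$.*

*(i) In the unregulated market,*
$$
M\sim\log N,\qquad cM\le L\le(\sqrt e+o(1))\,cM,\qquad D\asymp\sqrt{\log N/N}.
$$

*(ii) Under Assumptions 2.1 and 2.2, if $\gamma<1/2$, then $|Z_i(v)|\sim a_v(d_*)N^\gamma$, $D\sim d_*N^{-\gamma}$, and*
$$
M\sim\frac{\sigma}{a_*}\,N^{\frac12-\gamma}\sqrt{8\gamma\log N},\qquad L\sim\sigma d_*\,N^{\frac12-\gamma}\sqrt{8\gamma\log N}. \tag{3.2}
$$

*(iii) Under Assumptions 2.1 and 2.2, if $\gamma\ge1/2$, then $M\sim\log N$.*

With one insider, the stealth index is the exponent of the crowd's loss. With free entry, the exponent is one half minus the index. Lowering $\beta$ or raising $\alpha$ thus changes from a benefit to a harm for a large crowd.

The price also behaves differently. It converges to $V$, whereas in MXZ it converges to $p$. Its error is nevertheless of larger order than in the unregulated market. In assertion (ii), the law therefore worsens both the crowd's loss and the accuracy of the price.

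**Example 3.1.** Let $\lambda(z)=z^2$ and $\beta=1/4$. The order of the crowd's loss is as follows.

| Law | One insider | Free entry |
|---|---|---|
| None | $N^{1/2}$ | $\log N$ |
| Civil penalties only | $N^{1/4}$ | $N^{1/4}\sqrt{\log N}$ |
| With a linear criminal penalty | $N^{1/4}$ | $N^{1/3}\sqrt{\log N}$ |
| With a quadratic criminal penalty | $N^{1/6}$ | $N^{3/8}\sqrt{\log N}$ |

## 4 Finite populations: All-or-nothing deterrence

Theorem 3.1 fixes the law and lets the crowd grow. A regulator could instead tailor the law to a given market. To see what this can achieve, let
$$
R=\sum_vp_v\max_z\psi(z,v-p)
$$
be the value of the information, net of penalties, to someone who can trade at the prior price. Put $\delta=(c/s)\log(s/c)$.

**Theorem 4.1.** *There is a constant $K$, depending only on $p$, such that the following assertions hold whenever $s/c\ge K$, for every law satisfying Assumption 2.1.*

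*(i) If $R<c$, every free-entry outcome has $M=0$.*

*(ii) If $R\ge(1+K\delta^2)c$, every free-entry outcome has at least as many insiders as every free-entry outcome of the unregulated market.*

For fixed $c$ and $\sigma$, the window between the two assertions has relative width $O(\log^2N/N)$. Outside it, no convex law reduces the number of insiders without removing them all.

In case (ii) the crowd loses at least $cM$. By Theorem 3.1(i), this is at least $e^{-1/2}-o(1)$ times its unregulated loss. That factor arises only because $M$ is an integer.

## 5 Empirical perspectives

The reversal already appears at the population size estimated by MXZ. Their first calibration with treble damages has $p=1/2$, $\chi=3$, $\sigma=1000$, $\lambda(z)=z^2/(2\sigma^2)$, $C_0\equiv0$, $N=61{,}729$, and $\beta=0.270651$. It gives $s\approx248{,}453$, a limiting order of $9{,}819$ shares, and $R\approx3{,}204$.

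Their data do not identify the entry cost, so we take $c=1{,}000$ as an illustration. The following bounds are derived at the end of Appendix C.

| | Unregulated | Calibrated law |
|---|---|---|
| One insider | $L\ge45{,}000$ | $L\le4{,}920$ |
| Free entry | $M=6$, $L\le7{,}760$ | $M\ge26$, $L\ge26{,}000$ |

The same law divides the crowd's loss by more than nine with one insider and multiplies it by more than three with free entry.

## 6 Further discussions: Continuously distributed values

A binary value is learned exponentially fast as informed volume grows, so one may suspect that the reversal depends on this feature. We now let $V\in[0,1]$ have a bounded density.

To obtain existence, we let insiders randomize, possibly with correlation in the sense of Aumann (1974). An *$M$-equilibrium* is now a joint law of $(V,Z_1,\dots,Z_M)$, independent of $\xi$, with integrable orders and invariant under permutations of the insiders. The price is given by Bayes' formula, and insider $1$ cannot gain by replacing $Z_1$ with an integrable order $g(V,Z_1)$. This includes all symmetric pure and mixed equilibria with integrable orders. Definition 2.2 and inequality (2.2) are unchanged.

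**Theorem 6.1.** *Let $V\in[0,1]$ have a bounded density, and fix $c>0$. In (i) and (ii), let Assumptions 2.1 and 2.2 hold with $C_0\equiv0$ and $\chi>1$.*

*(i) $M$-equilibria exist for all $N,M\ge1$, and free-entry outcomes exist.*

*(ii) Suppose that $\gamma:=2\beta\theta/(2\theta+1)<1/3$. Along any sequence of free-entry outcomes with $N\to\infty$,*
$$
M\asymp L\asymp N^{(1-\gamma)/2},\qquad D\asymp N^{-\gamma}.
$$
*The average order has size $N^\gamma$, in the sense that $\log\big(|X|/(MN^\gamma)\big)$ is tight.*

*(iii) Every equilibrium of the unregulated market satisfies $L^3\le s^2U/4$. In particular, $U\ge c$ implies $M\le(s/2c)^{2/3}=O(N^{1/3})$.*

Since $(1-\gamma)/2>1/3$, the regulated market supports more insiders than any unregulated equilibrium can, by a power of $N$. We do not claim existence in assertion (iii). Its exponent $1/3$ agrees with the linear Gaussian equilibrium of Admati and Pfleiderer (1988).

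The index in (ii) is (3.1) with $\alpha=1/2$, although there is no criminal penalty. The reason is the positive part in (2.1), which is inactive for a binary value. With a continuous value, competing insiders often trade at a loss. Their realized gains have size $N^{\gamma/2}$, while their mean gain is bounded. The law takes a multiple of the gains and refunds none of the losses, so it acts like a fine proportional to the square root of the order.

## 7 Conclusions

In the markets studied here, the legal risk that makes insiders stealthy also limits their competition. Once entry is free and the crowd is large, smaller individual trades come with more insiders and a larger total loss. Evidence that prosecuted insiders trade cautiously is therefore not enough to show that liquidity traders are better off.

These conclusions assume an unlimited supply of potential insiders at a common cost, a publicly known number of entrants, and a prosecution hazard that depends only on one's own order. Restrictions on access to information, and enforcement that tightens with the number of insiders, fall outside the model.

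## Appendix A. Proof of Proposition 2.1

In an equilibrium we have $0<P<1$, so buying when $V=0$ and selling when $V=1$ are strictly worse than abstaining. Hence $t=(X(1)-X(0))/s\ge0$. By Bayes' formula, the log-odds of $P(y)$ are
$$
w_0+\frac ts\Big(y-\frac{X(0)+X(1)}2\Big),\qquad w_0=\log\frac{p_1}{p_0}.
$$
Thus $D=\mathbb E[P(1-P)]$ depends only on $t$. Define
$$
\ell(t)=tD(t),\qquad\mu(t)=\frac{\mathbb E[P^2(1-P)]}{D(t)}\in(0,1),\qquad n(t)=t^2\mu(t)(1-\mu(t)).
$$

**Lemma A.1.** *We have $p_0p_1e^{-t^2/4}\le D(t)\le p_0p_1$. As $t\to\infty$,*
$$
\ell(t)\sim\sqrt{\tfrac{\pi p_0p_1}2}\,e^{-t^2/8},\quad(\log\ell)'(t)=-\tfrac t4+o(1),\quad n(t)=\tfrac{t^2}4+o(1),\quad n'(t)=\tfrac t2+o(1).
$$

**Proof.** Integrating $P(1-P)$ against the density of $Y$ gives
$$
D(t)=p_0p_1e^{-t^2/8}\,\mathbb E\big[(p_1e^{t\xi/2}+p_0e^{-t\xi/2})^{-1}\big].
$$
Jensen's inequality yields the lower bound. The upper bound is $D\le\operatorname{Var}V$.

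For $t>0$, use the log-odds $w$ as the integration variable, and put $\tau=t^{-2}$ and $k_\tau(w)=e^{-\tau(w-w_0)^2/2}\operatorname{sech}(w/2)$. Then
$$
\ell(t)=\sqrt{\frac{p_0p_1}{8\pi}}\,e^{-t^2/8}\int k_\tau\,dw,\qquad\mu(t)-\frac12=\frac{\int\tanh(w/2)\,k_\tau\,dw}{2\int k_\tau\,dw}. \tag{A.1}
$$
Both integrals are continuously differentiable in $\tau\in[0,\infty)$. At $\tau=0$ we have $\int k_0=2\pi$ and $\int\tanh(w/2)k_0=0$. This gives the claims on $\ell$. It also gives $\mu-1/2=O(t^{-2})$ and $\mu'=O(t^{-3})$, and the claims on $n=t^2/4-t^2(\mu-1/2)^2$ follow. ∎

**Proof of Proposition 2.1.** We proceed in three steps.

*Step 1: Best responses.* Fix $v$, and regard $\lambda_N$, $\pi_N$, and $C_0$ as functions of the size $x\ge0$ of the order $(2v-1)x$. Set
$$
\Lambda=\chi e^{-\lambda_N}-\chi_0,\qquad f_v(D;x)=Dx\Lambda(x)-p_v\pi_N(x)C_0(x).
$$
Outside the interval $J=\{x>0:\Lambda(x)>0\}$ we have $f_v\le0$. On $J$,
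$$
\partial_xf_v=D\Lambda\,(1-xh_v),\qquad h_v(D;x)=\frac{\chi\lambda_N'+\frac{p_v}{Dx}\big(\lambda_N'C_0+(e^{\lambda_N}-1)C_0'\big)}{\chi-\chi_0e^{\lambda_N}}. \tag{A.2}
$$
By convexity, $C_0/x$ and $(e^{\lambda_N}-1)/x$ are nondecreasing. Hence $h_v$ is nondecreasing in $x$ and nonincreasing in $D$. Also $h_v\ge-\Lambda'/\Lambda\ge0$.

Fix a profile of correctly signed orders and its price function. Let $m(x)$ be $p_v$ times the expected value of $|v-P|$ when one insider changes his size to $x$. His payoff in state $v$, multiplied by $p_v$, is $f_v(m(x);x)$.

The function $m$ is positive and nonincreasing. As in Lemma B.1 of MXZ, it is log-concave, because the logistic function and the Gaussian density are log-concave and convolution preserves this property (Prékopa, 1973). On $J$,
$$
\frac{d}{dx}f_v(m(x);x)=m\Lambda\Big(1-x\Big[h_v(m(x);x)-\frac{m'(x)}{m(x)}\Big]\Big).
$$
The square bracket is nonnegative and nondecreasing. The derivative is therefore positive near zero, vanishes at most once, and is negative after any zero. So $x$ is a best response if and only if it is a zero of this derivative in $J$. In particular, abstaining is never optimal, and $t>0$ in equilibrium.

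Since $P'=(t/s)P(1-P)$, at the insider's prescribed order we have $m=D(t)$ and $-m'/m=r_v/s$, where $r_1=t\mu$ and $r_0=t(1-\mu)$. Each insider's equilibrium size thus solves
$$
\frac1{x_v}=h_v(D(t);x_v)+\frac{r_v(t)}s. \tag{A.3}
$$

*Step 2: Symmetry and existence.* For $t>0$, the function $x(h_v+r_v/s)$ increases strictly and continuously from $0$ to $\infty$ on $J$. So (A.3) has a unique root $x_v(t)$, which is continuous in $t$. All insiders therefore use the same order, and $M$-equilibria correspond exactly to the positive solutions of
$$
M\big(x_0(t)+x_1(t)\big)=st. \tag{A.4}
$$
The roots stay away from zero as $t\to0$, while $x_v\le s/r_v\to0$ as $t\to\infty$. Hence (A.4) has a solution.

Choose one equilibrium for each $M$. By (2.2), $U\to0$ as $M\to\infty$. Stopping just before the first $M$ with $U<c$ gives a free-entry outcome.

*Step 3: Payoffs.* We have $U=\sum_vf_v(D;x_v)$ and $L=MD(x_0+x_1)=s\ell(t)$. Put $\eta_v=x_vh_v(D;x_v)\in[0,1)$. On $(0,x_v]$ we have $-\Lambda'/\Lambda\le h_v\le\eta_v/x_v$, so
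$$
\partial_xf_v\ge De^{-\eta_vx/x_v}(1-\eta_vx/x_v).
$$
Integration gives
$$
f_v(D;x_v)\ge Dx_ve^{-\eta_v}. \tag{A.5}
$$

Let $\omega_0=\mu$, $\omega_1=1-\mu$, and $\bar\eta=\sum_v\omega_v\eta_v$. Equation (A.3) reads $x_v=st\,\omega_v(1-\eta_v)/n(t)$, and so (A.4) reads $n(t)=M(1-\bar\eta)$. The mean of $\eta_v$ with weights proportional to $x_v$ is
$$
\frac{\bar\eta-\sum_v\omega_v\eta_v^2}{1-\bar\eta}\le\bar\eta.
$$
Summing (A.5) and applying Jensen's inequality, we obtain
$$
n(t)\le M,\qquad\frac{s\ell(t)}M\exp\Big(\frac{n(t)}M-1\Big)\le U\le\frac{s\ell(t)}M. \tag{A.6}
$$
In particular $L\le eMU$. In the unregulated market, all inequalities in (A.6) are equalities. ∎

We record two consequences. Under Assumption 2.1, let $y_v(D)$ be the root of $xh_v(D;x)=1$. It is the unique maximizer of $f_v(D;\cdot)$, that is, the order of an insider who ignores his price impact. Put $\Pi_v(D)=f_v(D;y_v(D))$ and $\Pi=\Pi_0+\Pi_1$. Both $y_v$ and $\Pi$ are nondecreasing in $D$, and $R=\Pi(p_0p_1)$.

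**Lemma A.2.** *Under Assumption 2.1, every $M$-equilibrium satisfies*
$$
\frac1{y_v(D)}\le\frac1{x_v}\le\frac1{y_v(D)}+\frac{r_v}s,\qquad\sum_v\frac{x_v}{y_v(D)}\Pi_v(D)\le U\le\Pi(D).
$$
*In particular, $x_v\ge(1-t^2/M)\,y_v(D)$ and $U\ge(1-t^2/M)\,\Pi(D)$.*

**Proof.** By (A.3), $x_v\le y_v$, so $h_v(D;x_v)\le1/y_v$. This proves the first chain. By (A.2), $f_v(D;\cdot)$ is concave on $[0,y_v]$, which proves the second. Finally, $x_vr_v/s\le t^2/M$ by (A.4). ∎

**Lemma A.3.** *In the unregulated market, uniformly over free-entry outcomes as $s/c\to\infty$, we have $M\sim2\log(s/c)$, $t^2\sim4M$, and $U/U'\to\sqrt e$.*

**Proof.** Every $M$-equilibrium has $n(t)=M$, hence $t\ge2\sqrt M$. By Lemma A.1, $t$ is bounded for bounded $M$, and $t^2=4M+o(1)$ as $M\to\infty$. Thus $Me^{M/2}U/s=e^{M/2}\ell(t)$ lies between two positive constants depending only on $p$, and it converges as $M\to\infty$. The claims follow from $U\ge c>U'$. ∎

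## Appendix B. Proof of Theorem 3.1

**Assertion (i)** follows from Lemma A.3 and the identities $L=MU=stD$.

For the other assertions, we first show that for every $d>0$,
$$
N^{-\gamma}y_v(dN^{-\gamma})\to a_v(d),\qquad\Pi(dN^{-\gamma})\to u(d). \tag{B.1}
$$
If $\alpha=0$, then $\gamma=\beta$ and $f_v(dN^{-\gamma};N^\gamma x)=j_v(d;x)$ exactly. If $\alpha\ge1$, then $0<\gamma<\beta$ and $(\gamma-\beta)\theta+\gamma\alpha=0$. Assumption 2.2 then gives $f_v(dN^{-\gamma};N^\gamma x)\to j_v(d;x)$ locally uniformly in $x>0$. The functions $f_v$ are unimodal on $J$, and $N^{-\gamma}J$ exhausts $(0,\infty)$. Hence the maximizers and the maxima converge.

**Assertion (ii).** Put $t_N=\sqrt{8\gamma\log N}$ and $M_N=st_N/(a_*N^\gamma)$. Primes refer to the $(M+1)$-equilibrium.

*Step 1: A lower bound on $M$.* We claim that
$$
\limsup N^\gamma D'\le d_*. \tag{B.2}
$$
Otherwise $N^\gamma D'\ge d>d_*$ along a subsequence. There $t'=O(\sqrt{\log N})$ by Lemma A.1. By (A.6), $c>st'D'/(e(M+1))$, so
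$$
\frac{t'^2}{M+1}\le\frac{ec\,t'}{sD'}=O\big(N^{\gamma-1/2}\sqrt{\log N}\big)\to0.
$$
Lemma A.2 and (B.1) give $\liminf U'\ge u(d)>c$, a contradiction.

By (B.2) and Lemma A.1, $t'\ge(1-o(1))t_N$. By (B.1) and (B.2), $x_v'\le y_v(D')\le(a_v(d_*)+o(1))N^\gamma$. Equation (A.4) now gives $M\ge(1-o(1))M_N$.

*Step 2: An upper bound on $M$.* Since $c\le U\le\Pi(D)$, (B.1) gives
$$
\liminf N^\gamma D\ge d_*. \tag{B.3}
$$
Hence $t\le(1+o(1))t_N$. By Step 1, $M$ grows at least like a power of $N$, so $(1+t^4)/M\to0$. Lemma A.2 gives $x_v\sim y_v(D)\ge(a_v(d_*)-o(1))N^\gamma$. Then (A.4) yields $M\le(1+o(1))M_N$.

The two bounds on $M$ match. The bounds on $t$, $t'$, and $x_v$ that produced them must therefore be asymptotic equalities:
$$
M\sim M_N,\qquad t\sim t'\sim t_N,\qquad x_v\sim y_v(D)\sim a_v(d_*)N^\gamma.
$$

*Step 3: The pricing error.* If $\alpha\ge1$, then $a_v$ is strictly increasing. So (B.1) and the last relation force $N^\gamma D\to d_*$.

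If $\alpha=0$, then $y_0+y_1=a_*N^\gamma$ for every $D$. By (A.4) and Lemma A.2,
$$
st\ge(M-t^2)a_*N^\gamma,\qquad st'\le(M+1)a_*N^\gamma.
$$
Thus $t'^2-t^2\le O(t^4/M)=o(1)$. Since $t\sim t'\to\infty$, Lemma A.1 gives $D\le(1+o(1))D'$. Together with (B.2) and (B.3), this again shows $N^\gamma D\to d_*$.

In both cases, $L=stD$ completes (3.2).

**Assertion (iii).** By (B.1), $\liminf R\ge u(d)$ for every $d$, so $R\to\infty$. Theorem 4.1, whose proof uses only Appendix A, and assertion (i) give $M\ge(1-o(1))\log N$.

From $cM\le s\ell(t)$ we get $t^2\le(4+o(1))\log N$. We also get $D\ge cM/(st)\ge N^{-1/2}\ge N^{-\gamma}$ for large $N$. By (B.1) and $\gamma\ge1/2$, we then have $y_v(D)\ge s/K$ for some constant $K$. Lemma A.2 and $r_0+r_1=t$ yield
$$
M=\frac{st}{x_0+x_1}\le\frac{st}4\Big(\frac1{x_0}+\frac1{x_1}\Big)\le\frac{t(t+2K)}4\le(1+o(1))\log N.\qquad∎
$$

## Appendix C. Proof of Theorem 4.1

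**Assertion (i)** holds because $U\le\Pi(D)\le R$ in every equilibrium.

**Assertion (ii).** By Lemma A.1, there is $t_1=t_1(p)$ such that on $[t_1,\infty)$ the function $n$ is strictly increasing and $\log\ell+n/3$ is decreasing.

Take an unregulated free-entry outcome with $M_\circ$ insiders and parameter $t_\circ$. By Lemma A.3, if $s/c$ is large enough, then
$$
3\le M_\circ\le3\log(s/c),\qquad t_\circ\ge t_1,\qquad n(t_\circ)=M_\circ,\qquad s\ell(t_\circ)\ge cM_\circ.
$$
It suffices to show that every regulated $M$-equilibrium with $1\le M\le M_\circ$ has $U\ge c$, since entry then cannot stop below $M_\circ$. For such an equilibrium, (A.6) gives
$$
U\ge\frac{s\ell(t)}{M_\circ}\exp\Big(\frac{n(t)}{M_\circ}-1\Big). \tag{C.1}
$$

*Case 1: $t\ge t_1$.* Since $n(t)\le M\le n(t_\circ)$, we have $t\le t_\circ$. The right side of (C.1) decreases on $[t_1,\infty)$ because $M_\circ\ge3$. Hence $U\ge s\ell(t_\circ)/M_\circ\ge c$.

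*Case 2: $t<t_1$.* Suppose that $U<c$. By (C.1) and Lemma A.1,
$$
c>\frac{st\,p_0p_1e^{-t_1^2/4}}{eM_\circ}.
$$
So $t\le K_1\delta$ with $K_1=K_1(p)$, and in particular $t\le1/2$ when $s/c$ is large.

Write $D_0=p_0p_1$. The integration that gave (A.5), applied up to $y_v(D_0)$ with $\eta_v=1$, shows that $D_0y_v(D_0)\le e\,\Pi_v(D_0)$. Since $D_0-D\le D_0t^2/4$,
$$
\Pi_v(D)\ge f_v(D;y_v(D_0))\ge\Pi_v(D_0)-(D_0-D)\,y_v(D_0)\ge(1-t^2)\Pi_v(D_0).
$$
Lemma A.2 now gives $c>U\ge(1-2t^2)R$. Hence $R<(1+4K_1^2\delta^2)c$, which contradicts the hypothesis if $K\ge4K_1^2$. ∎

**Details for Section 5.** Here $\mu=1/2$. Without the law, $t^2=4M$. The probability density $\operatorname{sech}(w/2)/(2\pi)$ has variance $\pi^2$, so (A.1) and Jensen's inequality give
$$
e^{-\pi^2/(8M)}\le\frac{MU}{s\sqrt{\pi/8}\,e^{-M/2}}\le1.
$$
Thus $U>1{,}050$ for $M\le6$ and $U<680$ for $M\ge7$, with $L\le7{,}760$ at $M=6$. For $M=1$, Lemma A.1 gives $L\ge s/(2e)>45{,}000$.

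With the law, $y_0=y_1=y\approx9{,}819$ and $\Pi$ is linear. For $M=1$ we have $L\le y/2$. For $M\le26$ we have $t\le52y/s<2.06$, so Lemmas A.1 and A.2 give
$$
U\ge\frac{Re^{-t^2/4}}{1+yt/(2s)}>1{,}050.
$$
Free entry therefore gives $M\ge26$ and $L\ge cM\ge26{,}000$.

## Appendix D. Proof of Theorem 6.1

Let $b$ bound the density of $V$, let $\varphi_s$ be the density of $s\xi$, and write $Z=Z_1$. For any price function and any $r,\kappa>0$,
$$
\mathbb P(|X|\le sr,\ |\varepsilon|\le\kappa)\le\int\mathbb P(|V-P(y)|\le\kappa)\sup_{|x|\le sr}\varphi_s(y-x)\,dy\le2b\kappa(1+r). \tag{D.1}
$$
In particular, $\varepsilon\ne0$ almost surely.

In assertions (i) and (ii), $I_N=\{z:\chi\pi_N(z)\le1\}=N^\beta I_1$ is a compact interval, since $\chi>1$. Outside it, $\psi(z,\varepsilon)<0$ whenever $\varepsilon\neq0$. Hence equilibrium orders lie in $I_N$, and deviations outside $I_N$ are no better than abstaining.

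**Assertion (i).** Let $\mathcal P$ be the set of laws on $[0,1]\times I_N^M$ that have the prescribed $V$-marginal and are invariant under permutations of the insiders. It is convex and weakly compact. For $\nu\in\mathcal P$, the Bayesian price is
$$
P_\nu(y)=\frac{\mathbb E_\nu[V\varphi_s(y-X)]}{\mathbb E_\nu[\varphi_s(y-X)]},
$$
which is continuous in $\nu$ for each $y$. An insider who trades $z$ while the others trade $x$ in total earns
$$
\int\psi(z,v-P_\nu(y))\,\varphi_s(y-x-z)\,dy.
$$
This is jointly continuous in $(\nu,v,x,z)$, by dominated convergence.

Let $\mathcal B(\nu)$ be the set of laws in $\mathcal P$ under which no continuous $I_N$-valued deviation $g(V,Z)$ is profitable at the price $P_\nu$. These sets are convex, and $\mathcal B$ has a closed graph.

They are also nonempty. For each $v$, the insiders' game has compact action sets and continuous payoffs, so it has a mixed Nash equilibrium (Glicksberg, 1952). The equilibrium correspondence has a compact graph in $v$ and hence a Borel selection. Permuting the insiders uniformly at random gives an element of $\mathcal B(\nu)$.

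A closed-graph correspondence with nonempty convex values, from a compact convex subset of a locally convex space to itself, has a fixed point (Glicksberg, 1952). A fixed point of $\mathcal B$ is an equilibrium, because Borel deviations are limits in probability of continuous ones. Free-entry outcomes exist by (2.2), as before.

**Assertion (ii).** Below, $K$ denotes positive constants. These constants and all $o(1)$ terms are uniform over $M$ and over equilibria. We use
$$
\beta\theta=\gamma\theta+\gamma/2,\qquad\gamma<\beta\le3\gamma/2<1/2.
$$
On $I_N$ we have
$$
|\psi(z,\varepsilon)|\le|z\varepsilon|,\qquad\pi_N(z)\asymp N^{-\beta\theta}|z|^\theta,\qquad\pi_N(z/2)\le\rho\,\pi_N(z), \tag{D.2}
$$
where $\rho=(1+\sqrt{1-1/\chi})^{-1}<1$. The last bound follows from $\lambda_N(z/2)\le\lambda_N(z)/2$ and $e^{-\lambda_N(z)}\ge1-1/\chi$. Define
$$
d=N^\gamma D,\qquad T=N^{-\beta\theta}\,\mathbb E\big[|Z|^{1+\theta}|\varepsilon|\big],\qquad F=\chi\,\mathbb E\big[\pi_N(Z)(Z\varepsilon)^+\big].
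$$
Note that $\mathbb E[Z\varepsilon]=U+F$.

*Step 1: Price impact is negligible.* Consider a deviation $\tilde Z=g(V,Z)\in I_N$ with $|\tilde Z|\le|Z|+N^\gamma$, and put $H=(\tilde Z-Z)/s$. By the Gaussian shift formula, its payoff is
$$
\mathbb E\big[\psi(\tilde Z,\varepsilon)\,e^{H\xi-H^2/2}\big],
$$
where $\varepsilon$ is still the equilibrium margin.

We have $|H|\le KN^{\beta-1/2}$. On $\{|\xi|\le\log N\}$, the exponential differs from $1$ by at most $K|H|\log N$. The complementary event contributes $o(1)$, since $|\psi|\le KN^\beta$. So the payoff differs from $\mathbb E\,\psi(\tilde Z,\varepsilon)$ by at most
$$
K\,\frac{\log N}{s}\,\mathbb E\big[(Z^2+N^{2\gamma})|\varepsilon|\big]+o(1).
$$
Because $Z^2\le N^{2\gamma}+N^{-\gamma(\theta-1)}|Z|^{1+\theta}$, the expectation is at most $N^{3\gamma/2}(2\sqrt d+T)$. Since $\gamma<1/3$, the equilibrium condition gives
$$
U\ge\mathbb E\,\psi(\tilde Z,\varepsilon)-o(1)\,(1+\sqrt d+T). \tag{D.3}
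$$

*Step 2: Three deviations.* First, the insider may abstain on any event determined by $(V,Z)$. Hence $\mathbb E[Z\varepsilon\mid V,Z]\ge0$, which implies
$$
\mathbb E[(Z\varepsilon)^+\mid V,Z]\ge\tfrac12\mathbb E[|Z\varepsilon|\mid V,Z].
$$
By (D.2), $T\le KF$.

Second, take $\tilde Z=Z/2$. By (D.2), $\mathbb E\,\psi(\tilde Z,\varepsilon)\ge(U+F-\rho F)/2$. So (D.3) gives
$$
(1-\rho)F\le U+o(1)(1+\sqrt d+T).
$$

Third, take $\tilde Z=N^\gamma V$, which lies in $I_N$ for large $N$. We have $\mathbb E[V\varepsilon]=D$ and $\pi_N(\tilde Z)\le KN^{-\gamma/2}$. So (D.3) gives
$$
d-K\sqrt d\le U+o(1)(1+\sqrt d+T).
$$

Combining the three bounds, for large $N$ every equilibrium satisfies
$$
d+T\le K(1+U). \tag{D.4}
$$

*Step 3: An accurate price requires many insiders.* Put
$$
n_N=sN^{-\gamma/2},\qquad A=N^{\gamma/2}|\varepsilon|,\qquad S=\frac{|X|}{sN^{\gamma/2}}.
$$
For $r\ge N^{-\gamma/2}$, (D.1) gives $\mathbb P(S\le r,\ A\le\kappa)\le4br\kappa$. Taking $\kappa=r^{-1/3}$ and using $\mathbb E[A^2]=d$, we obtain
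$$
\mathbb P(S\le r)\le(d+4b)\,r^{2/3}. \tag{D.5}
$$
Applying the same bound on each set $\{2^jr<S\le2^{j+1}r\}$ gives, for $B>0$,
$$
\mathbb P(S>r,\ AS^{1+\theta}\le B)\le\sum_{j\ge0}8bB(2^jr)^{-\theta}\le16bBr^{-\theta}. \tag{D.6}
$$
On the other hand, $|X|^{1+\theta}\le M^\theta\sum_i|Z_i|^{1+\theta}$. By symmetry among the insiders,
$$
\mathbb E[AS^{1+\theta}]\le(M/n_N)^{1+\theta}\,T. \tag{D.7}
$$

Apply these estimates to the $(M+1)$-equilibrium of a free-entry outcome. Its payoff is below $c$, so $d,T\le K$ by (D.4). Choose a constant $r$, and then a constant $B$, that make the right sides of (D.5) and (D.6) at most $1/4$. For large $N$, it follows that $\mathbb E[AS^{1+\theta}]\ge B/2$. Then (D.7) gives $M+1\ge n_N/K$.

*Step 4: Conclusion.* For the $M$-equilibrium, (2.2) and (D.4) give
$$
cM\le MU\le L\le n_N\sqrt d\le Kn_N\sqrt{1+U}.
$$
By Step 3, this implies $U\le K\sqrt{1+U}$, so $U\le K$. The same chain now shows that $M\asymp L\asymp n_N=\sigma N^{(1-\gamma)/2}$ and $d\asymp1$.

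By (D.4), (D.6), and (D.7), we have $\mathbb P(S>r)\le16bBr^{-\theta}+K/B$ for every $B>0$. Together with (D.5), this makes $\log S$ tight. Finally, $|X|/(MN^\gamma)=Sn_N/M\asymp S$.

**Assertion (iii).** Let $q(z)=\mathbb E[P(X-Z+z+s\xi)\mid V,Z]$. This function is smooth with bounded derivatives, since $P$ is bounded and the noise is Gaussian. Deviations to rational orders on events determined by $(V,Z)$ show that, almost surely, $Z$ maximizes $z(V-q(z))$. With $k=q'(Z)$, the first-order condition is
$$
\mathbb E[\varepsilon\mid V,Z]=Zk.
$$
We have $k\ge0$. If $Z\ne0$, this follows because the conditional payoff $Z^2k$ is nonnegative. If $Z=0$, it is the second-order condition.

Now $U=\mathbb E[Z^2k]$, and Gaussian integration by parts gives $L=s\,\mathbb E[P\xi]=s^2\mathbb E[k]$. By the Cauchy–Schwarz inequality,
$$
D=\mathbb E\big[(V-\tfrac12)\varepsilon\big]\le\tfrac12\,\mathbb E\big[|Z|k\big]\le\frac{\sqrt{UL}}{2s}.
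$$
Together with $L^2\le s^2D$, this yields $L^3\le s^2U/4$. Since $L=MU$ here, $U\ge c$ implies $M^3\le s^2/(4c^2)$. ∎

## References

Acharya, V. V., and Johnson, T. C. (2010). More insiders, more insider trading: Evidence from private-equity buyouts. *Journal of Financial Economics* 98.

Admati, A. R., and Pfleiderer, P. (1988). A theory of intraday patterns: Volume and price variability. *Review of Financial Studies* 1.

Armilio, P., Campi, L., and Çetin, U. (2026). A Kyle-Back mean-field model with a large population of insiders. arXiv:2612.30973.

Aumann, R. J. (1974). Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics* 1.

Carré, S., Collin-Dufresne, P., and Gabriel, F. (2022). Insider trading with penalties. *Journal of Economic Theory* 203.

Çetin, U. (2025). Insider trading with penalties, entropy and quadratic BSDEs. arXiv:2311.12743.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3.

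Grossman, S. J., and Stiglitz, J. E. (1980). On the impossibility of informationally efficient markets. *American Economic Review* 70.

Kyle, A. S. (1985). Continuous auctions and insider trading. *Econometrica* 53.

Ma, J., Xia, W., and Zhang, J. (2025). Wealth or stealth? The camouflage effect in insider trading. arXiv:2512.06309.

Mankiw, N. G., and Whinston, M. D. (1986). Free entry and social inefficiency. *RAND Journal of Economics* 17.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Qiao, B., and Xia, W. (2026). Insider and stealth trading with dynamic legal risk. arXiv:2605.27684.

Sonntag, S. (2027). The price of being right: A quantitative theory of the limits of market efficiency. arXiv:2612.40434.

Subrahmanyam, A. (1998). Transaction taxes and financial market equilibrium. *Journal of Business* 71.
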